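# TOLERANCE OF CONTINUOUS DESCENT METHODS TO RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 1-Lipschitz descent fields for a coercive continuous convex function with a well-posed minimum. We allow the field to be corrected by a mapping with small Lipschitz constant $\gamma$, and ask how large an error the corrected field tolerates. Errors must preserve descent and are measured relative to the distance from the minimizer. In dimension $d$, the worst-case threshold for spurious equilibria is of order $\gamma^d$. The worst-case threshold for loss of convergence has the same order if $d\le2$ or if only even functions are admitted. For general functions and $d\ge3$ it is at most $e^{-c/\gamma}$. In every infinite-dimensional Banach space both thresholds vanish, for a suitable even function, on a nonempty open set of fields.

## 1. Introduction

A continuous descent method is a differential equation along whose solutions a given function does not increase. For convex functions on Banach spaces, the generic theory of descent methods is due to Reich and Zaslavski [9, 10] and to Aizicovici, Reich and Zaslavski [1, 2, 3]. It shows that a descent field can be made convergent by an arbitrarily small correction, and that small errors leave the trajectories of a uniformly convergent field close to the minimizer. We ask how large the errors may be if the trajectories are still to converge exactly.

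Let $(X,\|\cdot\|)$ be a real Banach space. As in [2], $f:X\to\mathbb R$ is continuous and convex, and we assume:

C(i) $f(x)\to\infty$ as $\|x\|\to\infty$;

C(ii) $f$ attains its infimum at a point $\bar x$;

C(iii) every minimizing sequence converges to $\bar x$.

We write $f^0(x,u)$ for the right derivative of $f$ at $x$ in the direction $u$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $B(r)=B(0,r)$. The Lipschitz constants of a mapping $V$ on $X$ and on $B(r)$ are $\operatorname{Lip}(V)$ and $\operatorname{Lip}(V,r)$.

Let $\mathcal A$ consist of the mappings $V:X\to X$ that are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ everywhere. Let $\mathcal A_l$ consist of those members of $\mathcal A$ that are Lipschitz on bounded sets. The *strong topology* of $\mathcal A_l$ is that of convergence in the Lipschitz norm on every ball. A *trajectory* of $V$ is a mapping $x\in W^{1,1}_{\rm loc}([0,\infty);X)$ with $x'=Vx$ a.e.

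Our starting point is the following result [2, Theorem 1.3].

**Theorem 1.1.** *Let $V\in\mathcal A_l$. Suppose that for all $n,\epsilon>0$, the trajectories of $V$ starting in $\{|f|\le n\}$ reach $B(\bar x,\epsilon)$ within a common time. Then for all $n,\epsilon>0$ there are $\Delta,R,T>0$ with this property: if $W\in\mathcal A$ and $\|Wz-Vz\|\le\Delta$ on $B(R)$, then every trajectory of $W$ starting in $\{|f|\le n\}$ lies in $B(\bar x,\epsilon)$ from time $T$ on.*

One cannot take $\epsilon=0$, because $W$ may vanish near $\bar x$. Exact convergence requires errors that shrink at the minimizer. We say that $V\in\mathcal A_l$ *tolerates* $\delta\ge0$ if all trajectories of all $W\in\mathcal A$ with

$$\|Wz-Vz\|\le\delta\|z-\bar x\|,\qquad z\in X,\tag{1.1}$$

converge to $\bar x$. Let $\tau(V)$ be the supremum of such $\delta$, or $0$ if there is none. Put

$$\sigma(V)=\inf_{z\ne\bar x}\frac{\|Vz\|}{\|z-\bar x\|}.\tag{1.2}$$

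Replacing a single value of $V$ by $0$ gives a member of $\mathcal A$. Hence $\sigma(V)$ is the threshold at which errors (1.1) create a spurious equilibrium, and $\tau(V)\le\sigma(V)$.

The tolerance that a correction of size $\gamma$ can guarantee is

$$\tau_X(\gamma)=\inf_{f,V}\ \sup\{\tau(U):U\in\mathcal A_l,\ \operatorname{Lip}(U-V)\le\gamma\}.\tag{1.3}$$

The infimum runs over all $f$ satisfying C(i)–C(iii) and all corresponding $V\in\mathcal A_l$ with $\operatorname{Lip}(V)\le1$. We define $\sigma_X(\gamma)$ in the same way. A superscript $e$ means that only functions even about $\bar x$ are admitted.

For Euclidean $\mathbb R^d$ we write $\tau_d$, $\sigma_d$, and so on. If $\dim X=d$, then by John's theorem the norm of $X$ is $\sqrt d$-equivalent to a Euclidean one. Multiplying fields by $\sqrt d$ gives

$$\tau_d(\gamma/d)\le\tau_X(\gamma)\le\tau_d(d\gamma),$$

and likewise for the other three quantities. So in finite dimensions it suffices to treat Euclidean space.

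**Theorem 1.2.** *Let $d\ge1$. There is $c_d>0$ such that for all $\gamma\in(0,1)$,*

$$\Big(\frac{\gamma}{5d}\Big)^d\le\tau_d^e(\gamma)\le\sigma_d^e(\gamma)\le\gamma^d
\qquad\text{and}\qquad c_d\gamma^d\le\sigma_d(\gamma)\le\gamma^d .$$

Thus evenness does not affect the order at which equilibria appear. For convergence the situation changes in dimension three.

**Theorem 1.3.** *(a) If $d\le2$, then $\tfrac12c_d\gamma^d\le\tau_d(\gamma)\le\gamma^d$ for all $\gamma\in(0,1)$.*

*(b) There are absolute constants $c,\gamma_0>0$ such that $\tau_d(\gamma)\le e^{-c/\gamma}$ for all $d\ge3$ and $\gamma\in(0,\gamma_0)$.*

In the example proving (b), every corrected field acquires a periodic orbit under an exponentially small error. This includes the corrected fields that are safe from equilibria up to errors of order $\gamma^d$. We prove no lower bound for $\tau_d$ when $d\ge3$, so its exact order is not determined here.

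**Theorem 1.4.** *Let $X$ be infinite-dimensional. There are an even Lipschitz convex function $f$ satisfying C(i)–C(iii), with $\bar x=0$, and a field $V\in\mathcal A_l$ with $\operatorname{Lip}(V)\le1$, such that $\sigma(U)=\tau(U)=0$ whenever $U\in\mathcal A_l$ and $\operatorname{Lip}(U-V,1)\le1/174$.*

These fields form a strong neighborhood of $V$. By [1], most of the fields in its interior satisfy the hypothesis of Theorem 1.1. The perturbations that destroy their convergence are small in the sense of (1.1); we do not claim that they are small in the strong topology.

The closest earlier results are Theorem 1.1 and [3], which obtains an open everywhere dense set of convergent methods in a related setting. To our knowledge, the quantities (1.3) have not been studied. The number $\tau(V)$ is a nonlinear relative of the stability radius of a matrix [7]. For matrices, the exponent $d$ is familiar from Jordan blocks and Henrici's resolvent estimate [6]. Here the fields are only Lipschitz, there is no spectrum, and the sublevel sets of $f$ take its place.

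The usual correction $\gamma(\bar x-x)$ suffices for even functions but not in general (Remark 4.1). We replace it by averages of minimizers of $f$ over balls of $d$ different radii. Minimization over balls is itself a known device in optimization [5]. Our examples prescribe sublevel sets approximately, in the spirit of [4], and the last one uses a polygonal path through independent directions, as in [8].

Section 2 contains three auxiliary results. Theorems 1.2, 1.3 and 1.4 are proved in Sections 3, 4 and 5.

## 2. Auxiliary results

From now on $\bar x=0$, $f(0)=0$, and $I$ is the identity. Put $K_s=\{f\le s\}$ for $s\ge0$. Convexity gives $K_{s'}\subset(s'/s)K_s$ for $s'\ge s>0$. Together with C(i) and C(iii), this makes $s\mapsto K_s$ continuous in the Hausdorff metric.

The set $\mathcal A_l$ is a convex cone, and $f(x+u)\le f(x)$ implies $f^0(x,u)\le0$. The function $f$ is nonincreasing along trajectories of fields in $\mathcal A$. A field in $\mathcal A_l$ has exactly one trajectory from each initial point. For these two facts see [2, Proposition 1.1 and Section 2]. In particular, each $V\in\mathcal A_l$ leaves every $K_s$ forward invariant, and $V0=0$.

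The Euclidean norm is denoted by $|\cdot|$. For a nonempty closed convex set $K\subset\mathbb R^d$ and $z\notin K$, let $\pi_Kz$ be the nearest point of $K$, and put $\xi(z,K)=(z-\pi_Kz)/\operatorname{dist}(z,K)$. Then

$$\langle\xi(z,K),z-k\rangle\ge\operatorname{dist}(z,K),\qquad k\in K.\tag{2.1}$$

If $V\in\mathcal A_l$, invariance of $K_s$ gives $\langle\xi(z,K_s),V\pi_{K_s}z\rangle\le0$. Hence, when $\operatorname{Lip}(V)\le1$,

$$\langle\xi(z,K_s),Vz\rangle\le\operatorname{dist}(z,K_s),\qquad z\notin K_s.\tag{2.2}$$

The first proposition is a form of LaSalle's invariance principle.

**Proposition 2.1.** *Let $X=\mathbb R^d$, and suppose that $U\in\mathcal A_l$ does not tolerate $\delta$. Then there are $\ell>0$ and a nonempty compact set $\Lambda\subset\{f=\ell\}$ with the following properties.*

*(i) For each $z\in\Lambda$ there is a Lipschitz curve $y:\mathbb R\to\Lambda$ with $y(0)=z$ and $|y'-Uy|\le\delta|y|$ a.e.*

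*(ii) If $K$ is nonempty, closed and convex, and $z\in\Lambda\setminus K$ maximizes $\operatorname{dist}(\cdot,K)$ on $\Lambda$, then $\langle\xi(z,K),Uz\rangle\ge-\delta|z|$.*

*Proof.* Let $x$ be a trajectory that does not converge to $0$, for a field $W\in\mathcal A$ with $|Wz-Uz|\le\delta|z|$. It is bounded and Lipschitz, and $\ell=\lim f(x(t))$ is positive by C(iii). Let $\Lambda$ be its $\omega$-limit set.

If $t_k\to\infty$ and $x(t_k)\to z$, then a subsequence of $x(t_k+\cdot)$ converges locally uniformly to a curve $y$ in $\Lambda$. The inequalities

$$\Big|x(b)-x(a)-\int_a^bUx\,dt\Big|\le\delta\int_a^b|x|\,dt$$

pass to the limit, which gives (i).

Off $K$, the function $\operatorname{dist}(\cdot,K)$ is $C^1$ with gradient $\xi(\cdot,K)$. If (ii) failed, then $\operatorname{dist}(y(t),K)$ would be strictly decreasing near $t=0$, contrary to the maximality of $z$. ∎

The next proposition says that a Lipschitz descent field is almost tangent to a thin sublevel set.

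**Proposition 2.2.** *Let $U\in\mathcal A_l$ with $\operatorname{Lip}(U,R)\le L$, and let $q\le\|\cdot\|$ be a seminorm. Suppose that $q(y)=0$ and that $q\le\epsilon$ on $K_{f(y)}$. Then, for every $t>0$ with $e^{Lt}\|y\|\le R$,*

$$q(Uy)\le\epsilon/t+L(e^{Lt}-1)\|y\|.$$

*Proof.* Let $x$ be the trajectory from $y$. By Gronwall's inequality, $\|x(s)-y\|\le(e^{Ls}-1)\|y\|$ for $s\le t$. Therefore

$$\|x(t)-y-tUy\|\le tL(e^{Lt}-1)\|y\|.$$

It remains to note that $q(x(t))\le\epsilon$. ∎

For fields with a common global Lipschitz constant and for bounded $y$, the choice $t=\sqrt\epsilon$ gives $q(Uy)=O(\sqrt\epsilon)$ uniformly as $\epsilon\to0$.

**Proposition 2.3.** *Let $C_1\supset C_2\supset\cdots$ be bounded closed convex subsets of $X$ that contain $0$ and whose diameters tend to $0$. Let $\epsilon_k>0$. There is a 1-Lipschitz convex function $f$ satisfying C(i)–C(iii), with $\bar x=0$ and $f(0)=0$, such that*

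$$y\in C_k,\quad\operatorname{dist}(z,C_k)\ge\epsilon_k\quad\Longrightarrow\quad f(y)<f(z).$$

*If all the $C_k$ are symmetric, then $f$ is even.*

*Proof.* Let $C_1\subset B(R)$. Choose $\lambda_k>0$ with $\sum\lambda_k\le1$ and $R\sum_{i>k}\lambda_i<\lambda_k\epsilon_k$. Put $f=\sum\lambda_k\operatorname{dist}(\cdot,C_k)$. For $y$ and $z$ as above,

$$f(y)\le R\sum_{i>k}\lambda_i<\lambda_k\epsilon_k\le f(z).$$

If $f(x_n)\to0$, then $\operatorname{dist}(x_n,C_k)\to0$ for each $k$, so $x_n\to0$. The other assertions are clear. ∎

## 3. Proof of Theorem 1.2

In Steps 1–3, $V\in\mathcal A_l$ and $\operatorname{Lip}(V)\le1$.

**Step 1. The lower bound for even functions.** Let $f$ be even. Put $U=V-\gamma I$, $\theta=\gamma/(5d)$ and $\delta=\theta^d$. Suppose that $U$ does not tolerate $\delta$, and take $\ell$ and $\Lambda$ from Proposition 2.1.

Put $r_0=\max_\Lambda|z|$ and $r_j=\theta^jr_0$. The function $s\mapsto\max_\Lambda\operatorname{dist}(\cdot,K_s)$ is continuous and decreases from $r_0$ to $0$ on $[0,\ell]$. So there are levels $0=s_0<s_1<\dots<s_d$ at which it equals $r_0,\dots,r_d$. Let $z_j\in\Lambda$ attain the maximum at the level $s_j$, and put $\xi_j=\xi(z_j,K_{s_j})$.

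By Proposition 2.1(ii) and (2.2),

$$-r_j\le-\delta r_0\le\langle\xi_j,Uz_j\rangle\le r_j-\gamma\langle\xi_j,z_j\rangle .$$

Thus $\langle\xi_j,z_j\rangle\le2r_j/\gamma$. By (2.1) and symmetry, $|\langle\xi_j,\cdot\rangle|\le2r_j/\gamma-r_j$ on $K_{s_j}$. Every point of $\Lambda$ is within $r_j$ of $K_{s_j}$, so

$$|\langle\xi_j,\cdot\rangle|\le2r_j/\gamma\quad\text{on }\Lambda\cup K_{s_j}.\tag{3.1}$$

For $i<j$, the vector $r_i\xi_i$ is the difference of a point of $\Lambda$ and a point of $K_{s_i}\subset K_{s_j}$. Hence

$$|\langle\xi_i,\xi_j\rangle|\le\frac{4r_j}{\gamma r_i}\le\frac{4\theta}{\gamma}<\frac1d .$$

The Gram matrix of the $d+1$ unit vectors $\xi_0,\dots,\xi_d$ is therefore strictly diagonally dominant, and so invertible. This is impossible in $\mathbb R^d$. Thus $\tau(U)\ge(\gamma/5d)^d$.

**Step 2. A correction for general functions.** Let $0<\rho<|y|$, and let $s>0$ be the minimum of $f$ on $B(y,\rho)$. The set $K_s$ does not meet the interior of this ball, since otherwise a small move toward $0$ would lower $f$ below $s$. Hence $\operatorname{dist}(y,K_s)=\rho$, and $\pi_{K_s}y$ is the only minimizer on the ball.

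Fix $\theta\in(0,1/4]$. For $0\le i\le d$, let $m_i(y)$ be the minimizer of $f$ on $B(y,\theta^i|y|)$. In particular, $m_0=0$. By uniqueness, each $m_i$ is continuous.

For $z\ne0$, put $\rho_i=\theta^i|z|$, and let $p_i(z)$ be the average of $m_i$ over $B(z,\rho_i/8)$. Put $p_i(0)=0$. If $y\in B(z,\rho_i/8)$, then

$$B(z,3\rho_i/4)\subset B(y,\theta^i|y|)\subset B(z,5\rho_i/4).$$

Writing $s_i$ for the minimum of $f$ on $B(z,3\rho_i/4)$, we obtain

$$p_i(z)\in K_{s_i},\qquad|z-p_i(z)|\le\tfrac54\rho_i,\qquad\operatorname{dist}(z,K_{s_i})=\tfrac34\rho_i .\tag{3.2}$$

In particular, $f(p_i(z))\le f(z)$.

Let $|z'-z|\le\rho_i/100$. The uniform probability measures on the balls that define $p_i(z)$ and $p_i(z')$ differ in total variation by at most $C|z-z'|/\rho_i$, where $C$ depends only on $d$. On both balls, $|m_i-z|\le2\rho_i$. So $|p_i(z)-p_i(z')|\le2C|z-z'|$. Since $p_i$ is also continuous at $0$, it is $2C$-Lipschitz on $\mathbb R^d$. Consequently

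$$G=\sum_{i=0}^{d-1}(p_i-I)$$

belongs to $\mathcal A_l$, and $\operatorname{Lip}(G)\le L_d$ for some $L_d\ge1$ that does not depend on $f$ or $\theta$.

**Step 3. The lower bound for $\sigma_d$.** By continuity of the determinant, there is $\eta=\eta(d)\in(0,3/4]$ with the following property. A square matrix of order $d+1$ is invertible if all its entries have modulus at most $5/4$, its diagonal entries are at least $3/4$, and its entries above the diagonal have modulus at most $\eta$. Put

$$\beta=\gamma/L_d,\qquad\theta=\eta\beta/3,\qquad U=V+\beta G.\tag{3.3}$$

We claim that $\sigma(U)\ge\theta^d$. Suppose that $|Uz|<\theta^d|z|=\rho_d$ for some $z\neq0$. For $0\le i\le d$, put $v_i=z-p_i(z)$ and $\xi_i=\xi(z,K_{s_i})$.

The sets $K_{s_i}$ increase with $i$. By (2.1) and (3.2),

$$\langle\xi_j,v_i\rangle\ge\tfrac34\rho_j\quad(i\le j),\qquad\sum_{i>j}|v_i|\le\rho_j .$$

Now $\beta\sum_{i<d}v_i=Vz-Uz$. Pairing with $\xi_j$ and using (2.2), we get

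$$\beta\sum_{i<j}\langle\xi_j,v_i\rangle\le\tfrac34\rho_j+\rho_d+\beta\rho_j\le3\rho_j .$$

All terms on the left are nonnegative. Hence

$$0\le\frac{\langle\xi_j,v_i\rangle}{\rho_i}\le\frac{3\theta}{\beta}=\eta\qquad(i<j).$$

So the matrix $(\langle\xi_j,v_i\rangle/\rho_i)_{i,j=0}^d$ is invertible. But its rank is at most $d$. This proves the claim, and gives $\sigma_d(\gamma)\ge c_d\gamma^d$ with $c_d=(\eta/3L_d)^d$.

**Step 4. The upper bound.** Let $J(x_1,\dots,x_d)=(x_2,\dots,x_d,0)$. For large $M$, put

$$f(x)=\sum_{j=1}^dM^{2j}x_j^2,\qquad V=\frac{J-M^{-2}J^{\mathsf T}}{1+M^{-2}} .$$

Then $\langle\nabla f(x),Vx\rangle=0$ and $\operatorname{Lip}(V)\le1$. Let $U\in\mathcal A_l$ with $\operatorname{Lip}(U-V)\le\gamma$, and put $P=U-J$. Then $P0=0$ and $\operatorname{Lip}(P)\le\gamma':=\gamma+2M^{-2}<1$.

By the contraction principle there is a point $z$ with

$$z=(1,0,\dots,0)-J^{\mathsf T}Pz .$$

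It satisfies $1\le|z|\le1/(1-\gamma')$. Let $E_j$ be the span of the first $j$ coordinate vectors, and let $q_j=\operatorname{dist}(\cdot,E_j)$. Since $z_{j+1}=-(Pz)_j$ for $1\le j<d$,

$$|Uz|=q_{d-1}(Pz),\qquad q_j(z)\le q_{j-1}(Pz)\quad(1\le j<d).\tag{3.4}$$

If $y\in E_j$, then $Jy\in E_j$, and $q_j\le|y|/M$ on $K_{f(y)}$. Apply Proposition 2.2 with $y$ the orthogonal projection of $z$ on $E_j$. It gives $q_j(Py)=o(1)$ as $M\to\infty$, uniformly in $U$. Hence

$$q_j(Pz)\le\gamma'q_j(z)+o(1),\qquad0\le j<d.$$

Together with (3.4), this yields $|Uz|\le\gamma^d|z|+o(1)$. Letting $M\to\infty$, we obtain $\sigma_d(\gamma)\le\sigma_d^e(\gamma)\le\gamma^d$. This completes the proof of Theorem 1.2. ∎

**Remark 3.1.** Step 1 only needs $-K_s\subset\kappa K_s$ for all $s$, with some $\kappa\ge1$. The bound in (3.1) is then multiplied by $\kappa$, and one obtains $\tau(V-\gamma I)\ge(\gamma/5\kappa d)^d$.

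This covers every convex polynomial satisfying C(i)–C(iii), with $\kappa$ depending only on its degree. Indeed, if $z\in K_s$, then the polynomial $h(t)=f(tz)$ satisfies $h(0)=0$ and $0\le h\le s$ on $[0,1]$. By equivalence of norms on polynomials of bounded degree, $h(-t)\le\kappa ts$ on $[0,1]$. So $-z/\kappa\in K_s$.

## 4. Proof of Theorem 1.3

**Proof of (a).** The upper bound follows from Theorem 1.2. For the lower bound, take $\beta$, $\theta$ and $U$ from (3.3), and put $\delta=\theta^d/2$. Suppose that $U$ does not tolerate $\delta$. Let $\Lambda\subset\Gamma:=\{f=\ell\}$ and the curve $y$ be as in Proposition 2.1.

By Step 3, $\delta|w|\le|Uw|/2$ for all $w$. Hence each $w\in\Gamma$ has a neighborhood such that

$$\langle y',Uw\rangle\ge|Uw|^2/4>0$$

for almost all times at which $y$ lies in it. So $y$ is locally injective and has no limit as $t\to\infty$. If $d=1$, this is impossible, because $\Gamma$ consists of two points.

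If $d=2$, we argue as in the Poincaré–Bendixson theorem. The set $\Gamma$ is a Jordan curve. The lift of $y$ to its universal cover is strictly monotone and has no finite limit as $t\to\infty$. Therefore $\Lambda=\Gamma$.

Let $z\in\Gamma$ have maximal norm. Proposition 2.1(ii), with $K=\{0\}$, gives $\langle z,Uz\rangle\ge-\delta|z|^2$. On the other hand, $U+\beta I\in\mathcal A_l$, because $p_0=0$. This field leaves $K_\ell\subset B(|z|)$ forward invariant, so $\langle z,Uz\rangle\le-\beta|z|^2$. Since $\delta<\beta$, we have a contradiction. ∎

**Proof of (b).** We first build a planar field with two features. There is a ray that a Lipschitz descent field can hardly cross, and there is a sector in which trajectories grow by a factor exponential in $1/\gamma$. A tiny error carries a trajectory across the ray and closes a loop. We then use a third coordinate to place this loop in a level set.

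Throughout, $\gamma$ is smaller than a suitable absolute constant. The constants $C$, $L$, $c_1$ and those implicit in $O(\cdot)$ are absolute.

**Step 1. A planar field.** Write $z=(a,b)\in\mathbb R^2$, with polar angle $\varphi$. Put $t_\pm=\max\{\pm t,0\}$ and $(a,b)\times(a',b')=ab'-ba'$. Let

$$N=\{(a,0):a\ge0\},\qquad D(z)=\operatorname{dist}(z,N)/|z| .$$

Define

$$F_0z=-\tfrac14z+(b,a_-)-\big(\tfrac14a_+,\tfrac34b_+\big),\qquad F_1z=z+8\gamma(b,-a).$$

Then $|F_0z|\le2|z|$. Checking the four quadrants, we find

$$z\times F_0z=-a_-^2-b^2-\tfrac34ab_++\tfrac14a_+b\le-\tfrac14D(z)|z|^2 .\tag{4.1}$$

Fix a Lipschitz function $\psi(\varphi)\in[0,1]$ that equals $1$ on $[\pi/3,2\pi/3]$ and vanishes outside $[\pi/4,3\pi/4]$. Put $F=(1-\psi)F_0+\psi F_1$. Its Lipschitz constant is bounded independently of $\gamma$.

**Step 2. A closed curve.** We show that there is $c_1>0$ with the following property, where $\delta=e^{-c_1/\gamma}$ and $r=e^{-6\pi/\delta}$.

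(P) *Let $Q:\mathbb R^2\to\mathbb R^2$ be $2\gamma$-Lipschitz, with $Q0=0$ and with second component zero on $N$. Then there is a simple closed piecewise $C^1$ curve in $\{r^2\le|z|\le1\}$ that satisfies $|z'-Fz-Qz|\le\delta|z|$.*

We may assume that $\delta\le\gamma\le1/256$. Consider the equation

$$z'=Fz+Qz+\delta(b,-a),\qquad z(0)=(r,0).$$

Put $\omega=-\varphi'$ and $\nu=(\log|z|)'$. The assumptions on $Q$ give $|z\times Qz|\le4\gamma D|z|^2$. By (4.1),

$$\omega\ge\tfrac14(1-\psi)D+8\gamma\psi-4\gamma D+\delta\ge\delta .$$

Moreover, $|\nu|\le3$ and $\nu\ge\psi-2(1-\psi)-2\gamma$. It follows that

- $\nu\ge1/2$ where $\psi\ge7/8$;
- $\omega\le13\gamma$ where $\psi=1$;
- $\omega\ge D/64+\delta$ where $\psi<7/8$.

The solution makes one clockwise turn in time at most $2\pi/\delta$. During this turn it stays in the annulus of (P), and $\log|z|$ increases by

$$\int_0^{2\pi}\frac{\nu}{\omega}\,d\varphi\ \ge\ \frac{\pi/3}{26\gamma}-3\int_0^{2\pi}\frac{d\varphi}{D/64+\delta}\ \ge\ \frac1{26\gamma}-C\log\frac1\delta .$$

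The last inequality holds because $D=|\sin\varphi|$ for $a\ge0$ and $D=1$ for $a\le0$. With $c_1=1/(52C)$, the increase is positive. So the turn ends at a point $(r',0)$ with $r<r'\le1$.

The ray $N$ is invariant under $F+Q$, and $a'\le-a/4$ on it. Following $F+Q$ from $(r',0)$ back to $(r,0)$ closes the curve. It is simple because $\varphi$ is strictly monotone on the first arc. This proves (P).

**Step 3. A convex function for which $F$ is almost a descent field.** Form an increasing, Hausdorff continuous family $(C_s)_{0\le s\le S}$ of compact convex sets by listing, in this order,

- the segments $[0,t]\times\{0\}$, for $0\le t\le6$;
- the sectors $\{0\le\varphi\le t\}\cap B(6)$, for $0\le t\le\pi$;
- the sets $\{b\ge-t\}\cap B(6)$, for $0\le t\le6$.

Put $Tz=\chi(|z|)(z+Fz)$, where $\chi$ is a fixed Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $|Tz|\le6$, and

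$$T(C_s)\subset C_s\quad\text{for all }s.\tag{4.2}$$

Indeed, $I+F_0$ halves the points of $N$, and its second component is $a_--\frac34b_-$. By (4.1), it maps the closed upper half-plane into itself without increasing $\varphi$. On the support of $\psi$, the mapping $I+F_1$ decreases $\varphi$ by $\arctan4\gamma$. Convexity now gives (4.2).

Let $\epsilon>0$ be small. Choose a finite subfamily of $(C_s)$ that contains $C_0$ and $C_S$ and whose consecutive members are within Hausdorff distance $\epsilon/2$. Apply Proposition 2.3 to it, listed in decreasing order with $\{0\}$ repeated, and with $\epsilon_k=\epsilon/2$. We obtain a 1-Lipschitz convex function $g$ on $\mathbb R^2$, with $g(0)=0$, such that for every $s$,

$$y\in C_s,\quad\operatorname{dist}(z,C_s)\ge\epsilon\quad\Longrightarrow\quad g(y)<g(z).\tag{4.3}$$

For $|y|\ge2\epsilon$, let $s(y)$ be the largest $s$ with $\operatorname{dist}(y,C_s)\ge2\epsilon$, and let $m(y)$ be the point of $C_{s(y)}$ nearest to $y$. For $|y|<2\epsilon$, put $m(y)=0$. The mapping $m$ is Borel. For each $y$, either $|m(y)-y|\le2\epsilon$, or both $y$ and $m(y)$ lie outside the support of $T$. Hence $|T\circ m-T|=O(\epsilon)$.

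Let $T_\epsilon z$ be the average of $T\circ m$ over $B(z,\epsilon)$. Averaging a function of size $O(\epsilon)$ over discs of radius $\epsilon$ produces a function with Lipschitz constant $O(1)$. Therefore

$$\operatorname{Lip}(T_\epsilon)=O(1),\qquad|T_\epsilon-T|=O(\epsilon).$$

Let $y\in B(z,\epsilon)$. If $|y|<2\epsilon$, then $Tm(y)=0$. Otherwise $Tm(y)\in C_{s(y)}$ by (4.2), and $\operatorname{dist}(z,C_{s(y)})\ge\epsilon$. In both cases $g(Tm(y))\le g(z)$. By convexity, $g(T_\epsilon z)\le g(z)$.

For $x=(z,w)\in\mathbb R^2\times\mathbb R^{d-2}$, define

$$f(x)=\max\{g(z),|w|/\epsilon\},\qquad Vx=(T_\epsilon z,0)-x .$$

Then $f$ satisfies C(i)–C(iii), and $f(x+Vx)\le f(x)$. So $V\in\mathcal A_l$, and $\operatorname{Lip}(V)\le L$ for some $L\ge2$. Fix $w_0\in\mathbb R^{d-2}$ with $|w_0|=\epsilon$. Since $g(z)\le|z|$,

$$f(z,w_0)=1\quad\text{for }|z|\le1.\tag{4.4}$$

**Step 4. Every correction fails.** Let $U\in\mathcal A_l$, and suppose that $P=U-V$ satisfies $\operatorname{Lip}(P)\le\gamma$.

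Let $y=(z,0)$ with $|z|\le1$. On $K_{f(y)}$ we have $|w|\le\epsilon$. If $z\in N$, then by (4.3) we also have $|b|\le\epsilon$ there. By Proposition 2.2, the $w$-component of $Uy$ is $O(\sqrt\epsilon)$, and so is its $b$-component when $z\in N$. The same holds for $V$, and hence for $P$.

Let $(P_1(z),P_2(z))$ be the planar part of $P(z,0)$, and put

$$Qz=\big(P_1(z),\,P_2(z)-P_2(a_+,0)\big).$$

Then $Q$ satisfies the assumptions of (P), and

$$|U(z,w_0)-(Fz+Qz,0)|=O(\sqrt\epsilon)\quad\text{for }|z|\le1.\tag{4.5}$$

Choose $\epsilon$ so small that the left side of (4.5) is at most $\delta r^2$. This choice depends only on $\gamma$, not on $U$.

Let $z(t)$ be the curve given by (P), extended periodically, and put $x(t)=(z(t),w_0)$. Its right derivative satisfies

$$|x'_+-Ux|\le2\delta|x|.$$

Define $Wx(t)=x'_+(t)$ on this simple closed curve, and $W=U$ elsewhere. By (4.4) and the Lipschitz continuity of $f$, we have $f^0(x(t),x'_+(t))=0$. So $W\in\mathcal A$. Since $x$ is a periodic trajectory of $W$, it follows that $\tau(U)\le2\delta$.

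Dividing all fields by $L$, we conclude that $\tau_d(\gamma/L)\le2\delta/L\le e^{-c_1/\gamma}$. This completes the proof of Theorem 1.3. ∎

**Remark 4.1.** For general $f$, the correction $-\gamma I$ guarantees no positive tolerance, even in the plane. To see this, carry out the planar part of Step 3 with $Fz=\psi(\varphi)z$. Inclusion (4.2) still holds. For small $\gamma$, the field $V=\gamma(T_\epsilon-I)$ is then a 1-Lipschitz descent field for $g$. Evaluating at $(0,1)$ gives $\sigma(V-\gamma I)=O(\epsilon)$, and $\epsilon$ is arbitrary.

## 5. Proof of Theorem 1.4

The shift used in Section 3 need not have a uniformly bounded analogue on a general Banach space. We replace it by a nonlinear mapping whose range is a polygonal path.

**Step 1. The path.** Put $E_0=\{0\}$. Inductively choose unit vectors $e_j$ with $\operatorname{dist}(e_j,E_j)=1$, and put $E_{j+1}=E_j+\mathbb Re_j$. Let

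$$q_j=\operatorname{dist}(\cdot,E_j),\qquad u_j=\sum_{i<j}4^{-i}e_i,\qquad u=\lim_{j\to\infty}u_j .$$

Then

$$\|u\|\le\tfrac43,\qquad q_j(u)\ge\tfrac23\,4^{-j}.\tag{5.1}$$

Put $a_j=4^{-j}/32$. Define $p:[0,\infty)\to X$ by $p(0)=u$ and $p(a_j)=u_j$, with $p$ affine on each $[a_{j+1},a_j]$ and zero on $[a_0,\infty)$. Then $p$ is 43-Lipschitz, $\|p\|\le4/3$, and $p(a)\in E_j$ for $a\ge a_j$.

For $n\ge1$, put

$$\alpha_n(z)=\max\Big\{a_n,\ \|z\|-3,\ \max_{0\le j\le n}\big(\tfrac14\,4^{-j}-q_j(z)\big)\Big\},\qquad T_n=p\circ\alpha_n .$$

Each $T_n$ is 43-Lipschitz. If $T_nz\ne0$, then $a_j\le\alpha_n(z)<a_{j-1}$ for some $j\in\{1,\dots,n\}$. For this $j$,

$$\tfrac7{32}<\|z\|<4,\qquad T_nz\in E_j,\qquad q_j(z)>\tfrac18\,4^{-j}.\tag{5.2}$$

**Step 2. The function and the field.** Let $\rho_1=1/8$ and $\rho_{n+1}=4^{-n}\rho_n/72$. Put

$$Tz=\sum_{n\ge1}\rho_nT_n(z/\rho_n).$$

By (5.2), at most one term is nonzero at any point. So $\operatorname{Lip}(T)\le86$.

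Consider the symmetric convex sets

$$C_{n,j}=\{z\in B(8\rho_n):q_j(z)\le8\rho_{n+1}\},\qquad0\le j\le n.$$

They decrease when listed by increasing $n$ and, for each $n$, by decreasing $j$. Apply Proposition 2.3, attaching the number $\rho_{n+1}$ to $C_{n,j}$. We obtain an even function $f$ such that, for $j\le n$,

$$y\in E_j\cap B(8\rho_n),\quad q_j(z)\ge9\rho_{n+1}\quad\Longrightarrow\quad f(y)<f(z).\tag{5.3}$$

Since $4^{-n}\rho_n/8=9\rho_{n+1}$, relations (5.2) and (5.3) give $f(Tz)\le f(z)$ for all $z$. Hence $V=(T-I)/87$ belongs to $\mathcal A_l$, and $\operatorname{Lip}(V)\le1$.

**Step 3. Approximate zeros of all nearby fields.** Let $U\in\mathcal A_l$ with $\operatorname{Lip}(U-V,1)\le1/174$, and put $P=87(U-V)$. Then $P0=0$ and $\operatorname{Lip}(P,1)\le1/2$.

Fix $j$. By (5.3), Proposition 2.2 applies to both $U$ and $V$ at the points of $E_j\cap B(8\rho_n)$, with $\epsilon=9\rho_{n+1}$, for any fixed $t$ and all large $n$. Divide its estimate by $\rho_n$, let $n\to\infty$, and then let $t\to0$. This gives

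$$\sup\{q_j(Py):y\in E_j\cap B(8\rho_n)\}=o(\rho_n).\tag{5.4}$$

By (5.1), the mapping $z\mapsto\rho_nu+Pz$ is a contraction of $B(3\rho_n)$ into itself. Let $z_n$ be its fixed point. A point of $E_j$ nearest to $z_n$ has norm at most $6\rho_n$. So (5.4) yields

$$q_j(Pz_n)\le\tfrac12q_j(z_n)+o(\rho_n).$$

Since $\rho_nu=z_n-Pz_n$, it follows from (5.1) that

$$\liminf_{n\to\infty}q_j(z_n/\rho_n)\ge\tfrac49\,4^{-j}>\tfrac14\,4^{-j}\qquad\text{for every }j.\tag{5.5}$$

For any fixed $k$, the terms with $j\le k$ in the definition of $\alpha_n(z_n/\rho_n)$ are therefore eventually negative, while those with $j>k$ are at most $4^{-k}$. Also $a_n\to0$ and $\|z_n/\rho_n\|\le3$. Hence $\alpha_n(z_n/\rho_n)\to0$, and so $T_n(z_n/\rho_n)\to u$.

By (5.5) with $j=0$, we have $\rho_n/4\le\|z_n\|\le3\rho_n$ for large $n$. Only the $n$th term of $T$ can then be nonzero at $z_n$, and

$$87\,Uz_n=Tz_n-z_n+Pz_n=\rho_n\big(T_n(z_n/\rho_n)-u\big)=o(\|z_n\|).$$

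Thus $\sigma(U)=0$, and hence $\tau(U)=0$. This completes the proof of Theorem 1.4. ∎
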